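# Optimal statistical rates for stochastic variational inequalities with unknown modulus: tilted operator extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we present a tilted operator extrapolation (TOE) method for stochastic variational inequalities (VIs) in Euclidean space. With its default setting, TOE needs a starting point and a budget of $N$ oracle calls, and no problem constants. We first consider $L$-Lipschitz, generalized $\mu$-strongly monotone VIs with noise variance $\sigma^2$ and initial distance $D$. With a warm start, TOE has mean squared error $O\{D^2e^{-cN\mu/L}+\sigma^2/(\mu^2N)\}$, provided that $N\ge C(L/\mu)\log^3N$ and $1/N\le L\le N$. Thus the optimal statistical term is attained without the logarithmic or doubly logarithmic factors of earlier adaptive methods. We then bound the error for monotone VIs by the sensitivity of the solution to constant perturbations of the operator. If the solution is unique, this sensitivity satisfies a doubling condition, and the noise dominates the deterministic error, then the bound matches a lower bound for the individual problem, up to a dimension-free factor and a negligible remainder. The analysis also covers nonsmooth operators and noise with infinite variance.

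## 1. Introduction

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:X\to\mathbb R^n$ be measurable. We consider the variational inequality (VI)

$$\text{Find } x^*\in X:\qquad \langle F(x),x-x^*\rangle\ge0\quad\forall x\in X,\tag{1.1}$$

and fix a solution $x^*$. We assume that for some $L>0$ and $M\ge0$,

$$\|F(x)-F(y)\|\le L\|x-y\|+M\quad\forall x,y\in X.\tag{1.2}$$

Smooth problems have $M=0$. An oracle call at $x\in X$ returns $\tilde F(x)=F(x)+\xi$, where for some $q\in(1,2]$,

$$\mathbb E[\xi\mid\text{past}]=0,\qquad\mathbb E[\|\xi\|^q\mid\text{past}]\le\sigma^q.\tag{1.3}$$

Following Kotsalis, Lan and Li [14], we call (1.1) a generalized strongly monotone VI (GSMVI) if for some $\mu>0$,

$$\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\forall x\in X.\tag{1.4}$$

For $M=0$ and $q=2$, their stochastic operator extrapolation (SOE) method reaches mean squared error $\epsilon$ from initial distance $D$ with the optimal number

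$$O\{(L/\mu)\log(D^2/\epsilon)+\sigma^2/(\mu^2\epsilon)\}\tag{1.5}$$

of oracle calls. Its stepsizes use $\mu$, $L$ and $\sigma/D$. In applications such as signal estimation, $\mu$ depends on the law of the data and is seldom known. Overestimating it can destroy the rate of stochastic approximation [15].

Adaptation to an unknown modulus has been studied mainly for convex minimization. Iterate averaging [17] adapts asymptotically when the operator is differentiable at the solution. Without differentiability, Juditsky and Nesterov [11] adapt to the modulus and exponent of uniform convexity at the cost of a factor $\log N$ in the sample size. Carmon and Hinder [5] reduce the loss to doubly logarithmic factors for strongly convex problems. For merely convex problems, some loss from an unknown initial distance is unavoidable [6], and the loss can be polynomial when the noise level is also unknown [2, 6, 13]. Universal methods for VIs [3, 7] adapt to smoothness and noise on a set of known diameter.

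Two issues remain. Firstly, to our knowledge it has been open whether the statistical term in (1.5) can be attained without $\mu$, even for strongly convex minimization in the oracle model. One natural approach is to make the residual small, since the distance to $x^*$ is at most the residual divided by $\mu$. Residual complexity is now known up to logarithms [1, 8, 10, 20]. However, it includes an unavoidable logarithmic factor [9], so general residual bounds do not settle the question.

Secondly, $\mu$ may describe a problem poorly. It vanishes for bilinear games and at degenerate minima. Zhu, Chatterjee, Duchi and Lafferty [21] showed that the local minimax error of an individual convex function is governed by the displacement of its minimizer under linear perturbations of size $\sigma/\sqrt N$. Their adaptive algorithm attains this benchmark in dimension one, up to a logarithmic factor. Residual methods extend this to higher dimensions, again with logarithmic losses.

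Our contributions are as follows. Firstly, we present the tilted operator extrapolation (TOE) method, which uses none of $\mu,L,M,\sigma,q,D$. Besides the budget $N$, it has one integer parameter $K\ge\log_2N$, and the analysis requires $2^{-K}\le L\le2^K$. The default is $K=\lceil\log_2N\rceil$. For GSMVIs, TOE with a warm start attains (1.5) up to an absolute constant once $N\ge C(L/\mu)K^3$ (Theorem 4.2). The operator need not be monotone.

Secondly, we prove an error bound for each individual problem in terms of its own sensitivity modulus (Theorem 3.2). Consider a monotone VI with a unique solution whose modulus satisfies a doubling condition. When the noise dominates, our bound matches the two-point local minimax lower bound in every dimension, with no logarithmic loss (Proposition 4.3 and Corollary 4.4).

Thirdly, we remove the logarithm from the adaptive rate of [11] for uniformly convex minimization, in expectation and after a polylogarithmic burn-in (Corollary 4.5).

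The main idea concerns the search for a radius. A universal method solves the problem once it is given a ball of the right size. Testing all candidate radii at full accuracy costs a logarithmic factor, and bisection [5] costs a doubly logarithmic one. We instead measure a single vector $b$ accurately, namely the error in the current accuracy certificate. We then test radii on the *tilted* operator $F+Bb$ with a large factor $B$. A successful test cancels $b$ when it is averaged into the certificate with weight $1/(B+1)$. Its sampling error receives the same small weight, so the test can use few samples. Decreasing $B$ during the search makes the total cost that of a constant number of accurate tests.

Section 2 develops the certificates and the radius test. Section 3 presents TOE and its main convergence result. Section 4 treats the three problem classes, and Section 5 contains concluding remarks.

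### 1.1. Notation and terminology

The norm is Euclidean, $\Pi_X$ is the projection onto $X$, and $N_X(x)$ is the normal cone. We write $D=\|x_0-x^*\|$ and $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$. The letter $C$ denotes absolute constants that may change from line to line. Ties are broken by fixed measurable rules.

The method has two versions, which differ only in one acceptance rule. Each has its own modulus $\omega$.

**Version (M)** applies when $F$ is monotone. Let $X^*(w)$ be the solution set of (1.1) for the operator $F-w$, and put

$$\omega(s)=\sup\{\|u-x^*\|:\ u\in X^*(w),\ \|w\|\le s\}.$$

We set $\omega(s)=\infty$ if one of these sets is empty. This does not happen when $X$ is bounded.

**Version (G)** does not require monotonicity. Here

$$\omega(s)=\sup_{x\in X}\{\|x-x^*\|-\langle F(x),x-x^*\rangle/s\}.$$

Under (1.4), this modulus satisfies $\omega(s)\le s/(4\mu)$.

Both moduli are nonnegative and nondecreasing. We will use the average

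$$\bar\omega(s)=\sum_{j,k\ge1}2^{-j-k}\,\omega(j^3k^2s)\ \ge\ \omega(s),$$

and the identities $\sum_k k^22^{-k}=6$ and $\sum_j j^32^{-j}=26$.

Finally, we use the Burkholder–Davis–Gundy inequality in its dimension-free form (see [12]). For martingale differences $y_i$ in a Euclidean space and $1\le q\le2$,

$$\mathbb E\max_t\Big\|\sum_{i\le t}y_i\Big\|^q\le C\,\mathbb E\Big(\sum_i\|y_i\|^2\Big)^{q/2}\le C\sum_i\mathbb E\|y_i\|^q.\tag{1.6}$$

## 2. Certificates and radius tests

### 2.1. Certificates

We use a form of the accuracy certificates of [16]. A *certificate* is a pair $P=(\pi,\nu)$, where $\pi$ is a finitely supported probability measure on $X$ and $\nu\in\mathbb R^n$. Its *center*, *slope* and *offset* are

$$c=\mathbb E_\pi x,\qquad v=\mathbb E_\pi F(x)+\nu,\qquad\eta=\mathbb E_\pi\langle F(x),x-c\rangle+\sup_{u\in X}\langle\nu,u-c\rangle.$$

The algorithm knows $P$ and $c$, but not $v$ or $\eta$. Put $\ell_\pi(u)=\mathbb E_\pi\langle F(x),x-u\rangle$. Then $\eta$ is the least number such that

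$$\ell_\pi(u)\le\eta+\langle v,c-u\rangle\quad\forall u\in X.\tag{2.1}$$

If $F$ is monotone, both terms in the definition of $\eta$ are nonnegative.

Define $d_\pi=\|c-x^*\|$ in version (M) and $d_\pi=\mathbb E_\pi\|x-x^*\|$ in version (G). In both cases $d_\pi\ge\|c-x^*\|$. Part (c) below is the transportation formula of [4].

**Lemma 2.1.**

(a) *If $s>0$ and $\omega(s)<\infty$, then for every $\pi$ there is $u\in X$ with $\|u-x^*\|\le\omega(s)$ and $\ell_\pi(u)\ge s(d_\pi-\omega(s))$.*

(b) *If $S>0$, $\|v\|\le S$ and $\eta\le S\rho$, then $\|c-x^*\|\le\rho+3\omega(2S)$.*

(c) *For $t\in(0,1)$, the certificate $(1-t)P_1+tP_2$ has slope $(1-t)v_1+tv_2$. Its offset is at most*

$$(1-t)\eta_1+t\eta_2+t(1-t)\langle v_1-v_2,c_1-c_2\rangle.$$

*Proof.* (a) In version (G), take $u=x^*$. In version (M), choose a unit vector $y$ with $\langle y,c-x^*\rangle=d_\pi$, and take $u\in X^*(sy)$. Then $\ell_\pi(u)\ge s\langle y,c-u\rangle\ge s(d_\pi-\omega(s))$.

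(b) Let $r=\|c-x^*\|$ and assume $\omega(2S)<\infty$. Part (a) with $s=2S$ and (2.1) give

$$2S(r-\omega(2S))\le S\rho+S(r+\omega(2S)).$$

(c) Average the two inequalities (2.1) and use the identity

$$(1-t)\langle v_1,c_1-u\rangle+t\langle v_2,c_2-u\rangle=\langle v,c-u\rangle+t(1-t)\langle v_1-v_2,c_1-c_2\rangle.\qquad\square$$

### 2.2. The operator extrapolation test

The test applies the extrapolation step of [14], in dual averaging form, to $F+w$ on a ball. Its stepsize rule is a variant of the universal rules in [3, 7, 18].

---

**Algorithm 1.** $\mathrm{Test}(c,R,w,m)$, where $c\in X$.

If $R=0$, report failure. Otherwise set $Y=\{x\in X:\|x-c\|\le R\}$, $z_0=c$, $h_1=g_0=\tilde F(z_0)+w$ and $\beta_1=0$. For $t=1,\dots,m$, compute

$$\begin{aligned}
z_t&\in\operatorname{argmin}_{x\in Y}\ \langle h_t,x\rangle+\tfrac{\beta_t}2\|x-c\|^2,\\
g_t&=\tilde F(z_t)+w,\qquad h_{t+1}=h_t+g_t+(g_t-g_{t-1}),\\
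\beta_{t+1}^2&=\beta_t^2+R^{-2}\big(\|g_t-g_{t-1}\|-\tfrac{\beta_t}4\|z_t-z_{t-1}\|\big)_+^2 .
\end{aligned}$$

- *Version (M).* The test passes if $\|\frac1m\sum_{i=1}^mz_i-c\|\le R/2$. Set $t=m$.
- *Version (G).* The test passes if $\|z_t-c\|<R$ for some $t\in(m/2,m]$. Take the last such $t$.

If the test passes, return $(\pi,\nu)$, where $\pi$ is the empirical measure of $z_1,\dots,z_t$ and

$$\nu=-\tfrac1t\big(h_t+(\beta_t+\lambda)(z_t-c)\big)\in N_X(z_t).$$

Here $\lambda\ge0$ is a multiplier of the ball constraint at $z_t$.

---

The multiplier exists because $c\in X$ is interior to the ball. It vanishes if $\|z_t-c\|<R$.

Let $\xi_i$ be the noise at $z_i$, and define

$$Z=\max_{t\le m}\Big\|\sum_{i=1}^t\xi_i\Big\|+\frac1R\max_{t\le m}\Big|\sum_{i=1}^t\langle\xi_i,z_i-c\rangle\Big|+\Big(\sum_{i=0}^m\|\xi_i\|^2\Big)^{1/2},$$

with $Z=0$ if $R=0$. By (1.3) and (1.6), even when $c,R,w$ depend on earlier calls,

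$$\mathbb EZ^q\le Cm\sigma^q.\tag{2.2}$$

The next result holds for every realization of the noise.

**Proposition 2.2.** *Let $R>0$, $U=LR+M\sqrt m+Z$ and $e'=100U/m$.*

(a) *If the test passes, its certificate satisfies $\|c'-c\|\le R$, $\|v'+w\|\le e'$ and $\eta'\le e'R$.*

(b) *If the test fails, then $R\le4\|c-x^*\|+4\,\omega\big(16(\|w\|+e')\big)$.*

*Proof.* Translate so that $c=0$. Write

$$\Delta_t=g_t-g_{t-1},\qquad l_t=\|z_t-z_{t-1}\|\le2R,\qquad a_t=(\|\Delta_t\|-\beta_tl_t/4)_+ .$$

We first bound the stepsize parameters. With $\zeta_t=M+\|\xi_t\|+\|\xi_{t-1}\|$, we have $\|\Delta_t\|\le Ll_t+\zeta_t\le2U$ and $\sum_t\zeta_t^2\le4U^2$. If $\beta_t\ge4L$, then $a_t\le\zeta_t$. Summing the recursion for $\beta_t^2$ from the last index at which it is below $16L^2$ gives

$$R^2\beta_t^2\le16L^2R^2+4U^2+4U^2,\qquad\text{so}\qquad R\beta_t\le5U.$$

Next we bound the regret. Let $\Phi_t$ be the objective minimized by $z_t$, and set

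$$V_t=\sum_{i=1}^t\langle g_i,z_i\rangle-\Phi_t(z_t)-\langle\Delta_t,z_t\rangle .$$

Then $V_1=0$. Since $\beta_{t+1}\ge\beta_t$, the optimality of $z_t$ implies

$$\Phi_{t+1}(z_{t+1})\ge\Phi_t(z_t)+\tfrac{\beta_t}2l_{t+1}^2+\langle g_t+\Delta_t,z_{t+1}\rangle .$$

Using also $\|\Delta_t\|\le a_t+\beta_tl_t/4$ and Young's inequality, we obtain

$$\begin{aligned}
V_{t+1}-V_t&\le\|\Delta_t\|l_{t+1}-\tfrac{\beta_t}2l_{t+1}^2\\
&\le\tfrac18(\beta_tl_t^2-\beta_{t+1}l_{t+1}^2)+\big[a_tl_{t+1}-\tfrac{\beta_{t+1}}4l_{t+1}^2\big]+2R^2(\beta_{t+1}-\beta_t).
\end{aligned}$$

The bracket is zero if $\beta_{t+1}=0$. Otherwise it is at most $a_t^2/\beta_{t+1}\le2R^2(\beta_{t+1}-\beta_t)$. Hence $V_t\le4R^2\beta_t$.

Since $\sum_{i=1}^tg_i=h_t+\Delta_t$ and $\Phi_t(u)\ge\Phi_t(z_t)$ for $u\in Y$, it follows that

$$\sum_{i=1}^t\langle g_i,z_i-u\rangle\le V_t+\tfrac{\beta_t}2R^2+2R\|\Delta_t\|\le27UR.$$

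Let $\pi_t$ be the empirical measure of $z_1,\dots,z_t$, with mean $c_t$. Removing the noise changes the left side by at most $RZ$. Therefore

$$\ell_{\pi_t}(u)+\langle w,c_t-u\rangle\le28UR/t\quad\forall u\in Y.\tag{2.3}$$

(a) Clearly $\|c'\|\le R$. By the definition of $\nu$,

$$t(v'+w)=y-\lambda z_t,\qquad y=\Delta_t-\beta_tz_t-\sum_{i=1}^t\xi_i,\qquad\|y\|\le8U.$$

Because $\nu\in N_X(z_t)$, equality holds in (2.1) at $u=z_t$. Thus (2.3) gives

$$t\eta'\le28UR+t\langle v'+w,z_t-c'\rangle\le44UR-\lambda\langle z_t,z_t-c'\rangle.$$

In version (G) we have $\lambda=0$ and $t>m/2$, and the claim follows.

In version (M) we have $t=m$ and $\|c'\|\le R/2$. Also $\|z_t\|=R$ whenever $\lambda>0$. Monotonicity then gives $0\le m\eta'\le44UR-\lambda R^2/2$. Hence $\eta'\le e'R$ and $\lambda R\le88U$, so that $\|v'+w\|\le96U/m$.

(b) Let $r=\|x^*\|$ and $s=16(\|w\|+e')$. Suppose that $R>4(r+\omega(s))$. The point $u$ given by Lemma 2.1(a) for $\pi_m$ then belongs to $Y$. By (2.3),

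$$s(d_{\pi_m}-\omega(s))\le28UR/m+2R\|w\|\le sR/8.$$

So $d_{\pi_m}+r<3R/8$. On the other hand, failure implies $\|c_m\|>R/2$ in version (M), and $\mathbb E_{\pi_m}\|x\|\ge R/2$ in version (G). In either case $d_{\pi_m}+r\ge R/2$, a contradiction. $\square$

## 3. Tilted operator extrapolation

### 3.1. The TOE method

Given positive integers $N$ and $K$, set

$$H=10K,\qquad\Lambda=4^K,\qquad\delta=2^{-17},\qquad m_{jk}=\Big\lfloor\frac N{400\min\{j^3,K^2\}\min\{k^2,K\}}\Big\rfloor .$$

The method maintains a certificate $P=(\pi,\nu)$ and a length $\rho\ge0$. Both loops count downward, so the most accurate computations come last.

---

**Algorithm 2.** The tilted operator extrapolation (TOE) method.

Let $\gamma=2^{-K-1}$, $g=\tilde F(x_0)$ and $y=\Pi_X(x_0-\gamma g)$. Let $\pi$ be the point mass at $y$, and set $\nu=(x_0-y)/\gamma-g$ and $\rho=0$.

For $j=H,\dots,1$, perform the following *phase*, where $c$ is the center of $P$.

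1. *Estimate the slope.* Query each $x$ in the support of $\pi$ exactly $\lceil m_{j1}\pi(x)\rceil$ times, and let $\hat F(x)$ be the sample mean. Set $b=\mathbb E_\pi\hat F(x)+\nu$.
2. *Search for a radius.* Set $R=\Lambda\|b\|$ and $Q=P$. For $k=H,\dots,1$, run $\mathrm{Test}(c,R/2,k^2b,m_{jk})$. If it passes and returns $P'$, set
$$R\leftarrow R/2,\qquad Q\leftarrow\frac{k^2P+P'}{k^2+1}.$$
3. *Update.* Let $\bar R=R+\rho$ and run $\mathrm{Test}(c,\bar R/\delta^2,0,m_{j1})$. If it passes and returns $P'$, set $(P,\rho)\leftarrow(P',\delta\bar R)$. Otherwise set $(P,\rho)\leftarrow(Q,\bar R/\delta)$.

Return the center $\hat x$ of $P$.

---

For the analysis, put $C_0=8\cdot10^4\,\delta^{-6}$ and $\mu_0=C_0LK^3/N$. We assume

$$2^{-K}\le L\le2^K,\qquad C_0K^3\le N\le2^K,\tag{3.1}$$

and let $s_0>0$ be any number such that

$$\omega(s)\le s/\mu_0\quad\forall s\ge s_0.\tag{3.2}$$

If $X$ is bounded, any positive $s_0\ge\mu_0\operatorname{diam}X$ satisfies (3.2). In version (G), any $s_0>0$ does so when (1.4) holds with $\mu\ge\mu_0$. The algorithm uses neither $\mu_0$ nor $s_0$.

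Condition (3.1) implies $\mu_0\le L$ and

$$m_{jk}\ge\frac N{800\min\{j^3k^2,K^3\}},\qquad\frac{100L}{m_{jk}}\le\delta^6\mu_0,\qquad\delta^{-6}\le\mu_0\Lambda\le2^H.\tag{3.3}$$

### 3.2. Main convergence properties

Call $(P,\rho)$ *$S$-admissible* if

$$\|v\|\le S,\qquad\eta\le S\rho,\qquad\mu_0\rho\le S.$$

Call $100(M\sqrt m+Z)/m$ the *error* of a test. A phase has *error level* $e\ge s_0$ if the following three bounds hold:

- $\|b-v\|\le e$ in Step 1;
- the test with index $k$ in Step 2 has error at most $k^2e$;
- the test in Step 3 has error at most $e$.

The factor $k^2$ allowed in Step 2 is the gain from tilting. Define

$$\Omega(T)=\sum_{k\ge1}2^{-k}\omega(64k^2T)+2^{-H}\Lambda T.$$

**Proposition 3.1.** *Assume (3.1) and (3.2). Suppose that a phase has error level $e$ and starts from an $S$-admissible pair $(P,\rho)$. Then it ends with an $S^+$-admissible pair $(P^+,\rho^+)$, where*

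$$S^+=\tfrac12S+2\delta^{-3}e,\qquad\rho^+\le\tfrac12\big(\rho+\Omega(S+e)\big).$$

*Proof.* Let $T=S+e$, $W=\rho+\Omega(T)$ and $r=\|c-x^*\|$. Then $\|b\|\le T$, and Lemma 2.1(b) gives $r\le\rho+3\omega(2T)$. By (3.2) and (3.3),

$$\mu_0W\le S+384T+T\le400T.\tag{3.4}$$

Give the test in Step 3 the index $k=1$. By (3.3), a test with index $k$ and radius $R'$ has

$$e'\le k^2e+\delta^6\mu_0R'\tag{3.5}$$

in Proposition 2.2.

*Failed tests.* We claim that if such a test fails, then

$$R'\le28\cdot2^kW.\tag{3.6}$$

This is trivial for $R'=0$. Otherwise Proposition 2.2(b) gives

$$R'\le4r+4\omega(32k^2T+16\delta^6\mu_0R').$$

If $\delta^6\mu_0R'\le2k^2T$, the last modulus is at most $\omega(64k^2T)$. If not, (3.2) bounds it by $32\delta^6R'\le R'/8$, and then $R'\le8r$. In both cases

$$R'\le8r+4\omega(64k^2T)\le8\rho+28\omega(64k^2T),$$

which proves (3.6).

*The radius after Step 2.* If no test fails, then $R=2^{-H}\Lambda\|b\|\le W$. Otherwise, let the last failure have index $k$ and radius $R'$. The remaining $k-1$ tests pass, so $R=2^{2-k}R'\le112W$. Together with (3.4), this gives

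$$\bar R\le113W,\qquad\mu_0\bar R\le2^{16}T.\tag{3.7}$$

*The certificate after Step 2.* We claim that

$$\|v_Q\|\le2e+T/2,\qquad\eta_Q\le5T\bar R.\tag{3.8}$$

If no test passes, then $Q=P$ and $R=\Lambda\|b\|$. By (3.3) and (3.7), $\|b\|\le\delta^6\mu_0R\le T/2$, and (3.8) follows.

Otherwise, let the last passed test have index $k$, and put $B=k^2$. Its radius is the final value of $R$. By (3.5) and (3.7),

$$\frac{e'}{B+1}\le e+T/2\le2T.$$

Lemma 2.1(c) and Proposition 2.2(a) now give

$$\|v_Q\|=\frac{\|B(v-b)+(v'+Bb)\|}{B+1}\le2e+T/2$$

and

$$\eta_Q\le S\rho+\frac{e'R}{B+1}+\frac{(T+BT+e')R}{B+1}\le S\rho+5TR.$$

This proves (3.8).

*Step 3.* Suppose that the test passes. Then $\rho^+=\delta\bar R\le113\delta W$. The new certificate has $\|v'\|\le e'$ and $\eta'\le\delta^{-3}e'\rho^+$. By (3.5) and (3.7),

$$\delta^{-3}e'\le\delta^{-3}e+\delta\mu_0\bar R\le\delta^{-3}e+T/2.$$

Suppose instead that it fails. Then (3.6) gives $\bar R/\delta^2\le56W$, so $\rho^+=\bar R/\delta\le56\delta W$. By (3.8), the new certificate has $\|v_Q\|\le2e+T/2$ and $\eta_Q\le5\delta T\rho^+$.

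In both cases $\rho^+\le113\delta W\le W/2$, and (3.4) gives $\mu_0\rho^+\le T/2$. The new pair is therefore admissible with the constant $T/2+\delta^{-3}e\le S^+$. $\square$

We can now prove the main result.

**Theorem 3.2.** *Assume (1.1)–(1.3), (3.1) and (3.2). In version (M), assume also that $F$ is monotone. Let*

$$\varepsilon_N=\frac\sigma{N^{1-1/q}}+\frac M{\sqrt N}+s_0+8^{-K}LD.$$

*Then TOE makes at most $N$ oracle calls. Moreover, there is a positive random variable $\Theta$ with $\|\Theta\|_{L^q}\le C\varepsilon_N$ such that*

$$\|\hat x-x^*\|\le4\bar\omega(\Theta)+8^{-K}\Theta.\tag{3.9}$$

*If $F$ is a subgradient selection of a convex function $f$, then also*

$$f(\hat x)-f(x^*)\le\Theta\big(4\bar\omega(\Theta)+8^{-K}\Theta\big).\tag{3.10}$$

*Proof. Oracle calls.* Let $n_j=N/(400\min\{j^3,K^2\})\ge1$. A test uses at most $2m$ calls, and $\sum_{k\le H}1/\min\{k^2,K\}\le12$. So the tests in phase $j$ use at most $26n_j$ calls.

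Phase $i$ enlarges the support of $\pi$ by at most $n_i$ points. Hence Step 1 of phase $j$ uses at most $n_j+\sum_{i\ge j}n_i$ calls. The total is at most

$$1+27\sum_jn_j+\sum_jjn_j\le1+(27\cdot12+57)N/400\le N.$$

*Error levels.* Let $\mathcal E\ge s_0$ be the least number such that every phase $j$ has error level $j^3\mathcal E$. Consider a test with indices $(j,k)$. By (2.2) and (3.3),

$$\frac M{j^3k^2\sqrt{m_{jk}}}\le\frac{CM}{\sqrt N},\qquad\mathbb E\Big(\frac Z{j^3k^2m_{jk}}\Big)^q\le\frac{C\sigma^qN^{1-q}}{j^3k^2}.$$

In Step 1, $b-v$ is a weighted sum of fresh noise terms. The weights are fixed before the step, sum to one, and are at most $1/m_{j1}$. Thus (1.6) gives

$$\mathbb E\big(\|b-v\|/j^3\big)^q\le C\sigma^qN^{1-q}/j^3.$$

Bound the maximum of the random $q$th powers by their sum. Since $\sum_{j,k}j^{-3}k^{-2}<\infty$, we obtain $\|\mathcal E\|_{L^q}\le C\varepsilon_N$.

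*Initialization.* We have $\nu\in N_X(y)$, so $\eta=0$. By (1.1), $\langle v,y-x^*\rangle\ge0$. Let $l=\|x_0-y\|$ and $\zeta=M+\|g-F(x_0)\|$. Since $\gamma L\le1/2$,

$$\|\gamma v-(x_0-y)\|\le l/2+\gamma\zeta.$$

It follows that

$$0\le-l^2+lD+(l/2+\gamma\zeta)(l+D).$$

Considering the cases $l\le D$ and $l>D$ gives $l\le3D+4\gamma\zeta$. Therefore $\|v\|\le3l/(2\gamma)+\zeta$, and the initial pair is $S_H$-admissible with $S_H=9\cdot2^KD+7\zeta$. By (3.1), $\|2^{-5K}S_H\|_{L^q}\le C\varepsilon_N$.

*Recursion.* Let $\rho_j$ be the length before phase $j$, and let $\rho_0$ be the final length. By Proposition 3.1, the corresponding pairs are $S_j$-admissible, where $S_{j-1}=S_j/2+2\delta^{-3}j^3\mathcal E$. Thus

$$S_j\le2^{j-H}S_H+C(j+1)^3\mathcal E.$$

Set $\Theta=C(\mathcal E+2^{-5K}S_H)$, with $C$ so large that

$$64S_0\le\Theta,\qquad64(S_j+j^3\mathcal E)\le j^3\Theta\quad(1\le j\le5K).$$

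Then $\|\Theta\|_{L^q}\le C\varepsilon_N$. Admissibility and (3.1) give $\rho_{5K}\le S_{5K}/\mu_0\le4^K\Theta/2$. Applying the length bound of Proposition 3.1 to the last $5K$ phases, we get

$$\rho_0\le2^{-5K}\rho_{5K}+\sum_{j=1}^{5K}2^{-j}\Omega(j^3\Theta/64)\le\bar\omega(\Theta)+8^{-K}\Theta.$$

Lemma 2.1(b) gives $\|\hat x-x^*\|\le\rho_0+3\omega(\Theta)$, which proves (3.9). In the convex case, Jensen's inequality and (2.1) give

$$f(\hat x)-f(x^*)\le\ell_\pi(x^*)\le S_0(\rho_0+\|\hat x-x^*\|),$$

which proves (3.10). $\square$

No decision of TOE involves a threshold that depends on $\sigma$. Accordingly, (3.9) holds for every realization, and bounds in expectation need no separate treatment of failure events.

## 4. Convergence for different problem classes

### 4.1. Convergence for stochastic GSMVIs

In this subsection we assume (1.4) with $\mu\le L$, and write $\kappa=L/\mu$. To obtain the optimal linear rate, we first run Tseng's method [19] with backtracking. Its dependence on the noise may be crude, because the initial distance enters Theorem 3.2 with the factor $8^{-K}$.

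---

**Algorithm 3.** Warm start.

Set $x=x_0$ and $\gamma=2^K$. Repeat the following two steps $N$ times.

1. Compute $g=\tilde F(x)$, $y=\Pi_X(x-\gamma g)$, $g'=\tilde F(y)$ and $\hat v=(x-y)/\gamma+g'-g$.
2. If $\|g'-g\|\le\|x-y\|/(2\gamma)$, accept the step and set $x\leftarrow\Pi_X(x-\gamma\hat v)$. Otherwise set $\gamma\leftarrow\gamma/2$.

Return the point $y$ with the smallest $\|\hat v\|$.

---

**Lemma 4.1.** *Assume (1.2), (1.4) and (3.1). Let $\Xi=M+2\max\|\xi\|$, where the maximum is over the $2N$ calls. Then the output of Algorithm 3 satisfies*

$$\mu\|y-x^*\|\le10\sqrt\kappa\,\Xi+17LDe^{-N/(64\kappa)}.$$

*Proof.* At each step $\hat v-g'\in N_X(y)$. By (1.4),

$$\langle\hat v,y-x^*\rangle\ge\mu\|y-x^*\|^2-\Xi\|y-x^*\|\ge\frac\mu2\|y-x^*\|^2-\frac{\Xi^2}{2\mu}.\tag{4.1}$$

In particular, $\mu\|y-x^*\|\le\|\hat v\|+\Xi$. We may therefore assume that $\|\hat v\|>9\sqrt\kappa\,\Xi$ at every step.

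Let $l=\|x-y\|$. A rejection with $\gamma\le1/(4L)$ would give $l/(2\gamma)<Ll+\Xi$. This implies $l/\gamma<4\Xi$ and $\|\hat v\|\le6\Xi$, which is excluded. Hence $\gamma>1/(8L)$ throughout, and at most $2K+3$ steps are rejected.

At an accepted step, $l\ge2\gamma\|\hat v\|/3$, so $l^2/4\ge9\gamma^2\kappa\Xi^2\ge\gamma\Xi^2/\mu$. By (4.1), the new point $x^+$ satisfies

$$\begin{aligned}
\|x^+-x^*\|^2&\le\|x-x^*\|^2-2\gamma\langle\hat v,y-x^*\rangle-l^2+\gamma^2\|g'-g\|^2\\
&\le\|x-x^*\|^2-\tfrac1{8\kappa}\|y-x^*\|^2-\tfrac12l^2\\
&\le\big(1-\tfrac1{16\kappa}\big)\|x-x^*\|^2 .
\end{aligned}$$

The second line also gives $l^2\le2\|x-x^*\|^2$, and thus $\|\hat v\|\le3l/(2\gamma)\le17L\|x-x^*\|$. At least $N/2$ accepted steps precede the last accepted step. At that step, $\|\hat v\|\le17LDe^{-N/(64\kappa)}$. $\square$

**Theorem 4.2.** *Assume (1.2)–(1.4) with $\mu\le L$. Suppose that $2^{-K}\le L\le2^K$ and $C_0\kappa K^3\le N\le2^K$. Run Algorithm 3, and then run version (G) of TOE from its output. This takes at most $3N$ calls, and*

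$$\big(\mathbb E\|\hat x-x^*\|^q\big)^{1/q}\le C\Big(De^{-N/(64\kappa)}+\frac\sigma{\mu N^{1-1/q}}+\frac M{\mu\sqrt N}\Big).$$

*If $q=2$ and $F$ is a subgradient selection of a convex function $f$, then also*

$$\mathbb Ef(\hat x)-f(x^*)\le C\Big(\mu D^2e^{-N/(32\kappa)}+\frac{\sigma^2+M^2}{\mu N}\Big).$$

*Proof.* Since $\mu_0\le\mu$, condition (3.2) holds for every $s_0>0$. Moreover, $\bar\omega(s)\le39s/\mu$ and $8^{-K}\le1/\mu$. The right sides of (3.9) and (3.10) are therefore at most $C\Theta/\mu$ and $C\Theta^2/\mu$.

By Lemma 4.1 and $\kappa\le N\le2^K$,

$$8^{-K}L\|y-x^*\|\le10\,\Xi/N+17\mu De^{-N/(64\kappa)}.$$

Also $\|\Xi\|_{L^q}\le M+2(2N)^{1/q}\sigma$. Apply Theorem 3.2 conditionally on the warm start, take expectations, and let $s_0\downarrow0$. $\square$

In view of Theorem 4.2, take $q=2$, $M=0$ and $K=\lceil\log_2N\rceil$, and suppose that $1/N\le L\le N$. The mean squared error is at most $\epsilon$ whenever

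$$N\ge C\Big(\kappa\log\Big(2+\frac{D^2}\epsilon\Big)+\frac{\sigma^2}{\mu^2\epsilon}+\kappa\log^3(2\kappa)\Big).$$

This is the bound (1.5) of optimally tuned SOE, plus a term that is independent of the accuracy and the noise. A wider range for $L$ only requires a larger $K$, which affects the burn-in and not the error bound.

### 4.2. Convergence for stochastic monotone VIs

In this subsection $F$ is monotone, and $\omega$ is the modulus of version (M). Put

$$s_N=\tfrac14\sigma N^{1/q-1}.$$

We first record a lower bound for the individual operator. It adapts the two-point argument of [21] to VIs and to the noise model (1.3).

**Proposition 4.3.** *Suppose that $x^*$ is the unique solution, $\sigma>0$, and $0<\omega(s_N)\le\omega(2s_N)<\infty$. There are a vector $w'$ with $\|w'\|\le2s_N$ and oracles for $F$ and $F-w'$, both satisfying (1.3), with the following property. For every method that makes at most $N$ calls, on one of the two problems its output lies at distance at least $\omega(s_N)/3$ from the solution set with probability at least $1/3$. This holds even if the method knows both problems.*

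*Proof.* Choose $\|w\|\le s_N$ and $u\in X^*(w)$ with $d=\|u-x^*\|\ge\frac23\omega(s_N)$. Let $y=(u-x^*)/d$ and $w'=w+s_Ny$.

For $u'\in X^*(w')$, add the defining inequalities of $u$ and $u'$ at the point $(u+u')/2$. This gives $\langle y,u'-u\rangle\ge0$, and hence $\|u'-x^*\|\ge d$.

The first oracle returns $F(x)$ exactly. The second returns $F(x)-2N\chi w'$, where the variables $\chi$ are independent and Bernoulli with mean $1/(2N)$. Its mean is $F(x)-w'$, and its $q$th central moment is at most $2(2N)^{q-1}\|w'\|^q\le\sigma^q$.

With probability at least $1/2$, all $N$ variables $\chi$ vanish. Thus the event $\mathcal A=\{\|\hat x-x^*\|<d/2\}$ satisfies $\mathbb P_2(\mathcal A)\ge\mathbb P_1(\mathcal A)/2$. If $\mathbb P_1(\mathcal A)\le2/3$, the claim holds for the first problem. Otherwise it holds for the second. $\square$

**Corollary 4.4.** *Let the assumptions of Theorem 3.2 hold for version (M), with $\sigma>0$. Suppose that the noise dominates, in the sense that $\varepsilon_N\le12s_N$. Suppose also that for some $A\ge1$ and $a\ge0$,*

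$$\omega(ts_N)\le At^a\omega(s_N)\quad\forall t\ge1.\tag{4.2}$$

*Then for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\|\hat x-x^*\|\le C_aA\,\alpha^{-a}\omega(s_N)+C8^{-K}s_N/\alpha,$$

*where $C_a$ depends only on $a$.*

*Proof.* By Markov's inequality, $\Theta\le Cs_N/\alpha$ with probability at least $1-\alpha$, and we may take $C\ge1$. Substitute this in (3.9), and use (4.2) together with $\sum_{j,k}2^{-j-k}(j^3k^2)^a<\infty$. $\square$

To interpret Corollary 4.4, fix a problem with bounded $X$, a unique solution, $\sigma>0$ and $M\le\sigma$. Suppose that $0<\omega(ts)\le At^a\omega(s)$ for all $s>0$ and $t\ge1$. Take $K=\lceil(\log_2N)^2\rceil$ and $s_0=\mu_0\operatorname{diam}X=O(\log^6N/N)$. All the hypotheses then hold for large $N$. The remainder is $o(\omega(s_N))$, because $\omega(s)\ge s^a\omega(1)/A$ for $s\le1$.

Thus, at any fixed confidence level, TOE comes within a constant factor of the lower bound in Proposition 4.3. That lower bound applies to methods which only have to decide between two known operators. The factor does not depend on the dimension or on $L$, and TOE does not use $A$ or $a$.

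Strong monotonicity is not needed even for the $1/N$ rate. Suppose that $\omega(s)\le s/\mu$ for all $s$, with $\mu_0\le\mu\le L$. Under (3.1) and with $q=2$, Theorem 3.2 gives

$$\mathbb E\|\hat x-x^*\|^2\le C\Big(\frac{\sigma^2+M^2}{\mu^2N}+64^{-K}\frac{L^2D^2}{\mu^2}\Big).$$

For a nonsingular monotone linear equation, such as an unconstrained bilinear game, $\mu$ can be taken to be the smallest singular value of the matrix.

### 4.3. Convergence for uniformly convex minimization

**Corollary 4.5.** *Let $F$ be a subgradient selection of a convex function $f$. Suppose that $f(x)-f(x^*)\ge\mu\|x-x^*\|^p$ on $X$, where $\mu>0$ and $p\ge2$. Suppose that the oracle is unbiased, with conditional second moment at most $G^2$ for some $G>0$. Put $\bar D=(G/\mu)^{1/(p-1)}$. If*

$$N\ge C_0K^3,\qquad2^K\ge N\max\{G/\bar D,\bar D/G\},$$

*then version (G) of TOE satisfies*

$$\mathbb Ef(\hat x)-f(x^*)\le C\mu^{-1/(p-1)}\big(G/\sqrt N\big)^{p/(p-1)}.$$

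*Proof.* Since $\|F\|\le G$, we may take $L=2^{-K}$, $M=2G$, $\sigma=G$ and $q=2$. Convexity gives $\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^p$. Hence $\|x-x^*\|\le\bar D$ on $X$, and

$$\omega(s)\le\min\{\bar D,(s/\mu)^{1/(p-1)}\},\qquad\bar\omega(s)\le156\,(s/\mu)^{1/(p-1)}.$$

As $\mu_0\le L$, condition (3.2) holds with $s_0=L\bar D\le G/N$. So $\|\Theta\|_{L^2}\le CG/\sqrt N$.

Take expectations in (3.10). Since $p/(p-1)\le2$, the first term contributes at most $CG\bar DN^{-p/(2p-2)}$, which is the claimed bound. The second contributes at most $C8^{-K}G^2/N\le CG\bar D/N$, which is no larger. $\square$

This is the minimax rate for known $\mu$, $p$ and $G$ [11]. In view of Corollary 4.5, a single method attains it for all $p\ge2$, with a constant that does not depend on $p$.

## 5. Concluding remarks

This paper shows that, after a burn-in, the optimal statistical rate for stochastic GSMVIs can be attained without knowing the modulus, the noise level or the initial distance. For monotone VIs with a unique solution and a doubling sensitivity modulus, the same construction attains the local minimax rate when the noise dominates. Both results rest on one device: inaccurate solutions of strongly tilted problems suffice to correct an accurately measured certificate.

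These are oracle complexity results. The absolute constants are very large, the method stores its certificate, and it solves subproblems on intersections of $X$ with balls. We make no claim about practical performance. It remains open whether the logarithms in the burn-in can be removed. It is also open whether the results extend to non-Euclidean norms, or to the distance from a solution set that is not a single point.

## References

[1] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, NeurIPS, 2018.

[2] A. Attia and T. Koren, *How free is parameter-free stochastic optimization?*, ICML, 2024.

[3] F. Bach and K. Y. Levy, *A universal algorithm for variational inequalities adaptive to smoothness and noise*, COLT, 2019.

[4] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, *ε-enlargements of maximal monotone operators: theory and applications*, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999.

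[5] Y. Carmon and O. Hinder, *Making SGD parameter-free*, COLT, 2022.

[6] Y. Carmon and O. Hinder, *The price of adaptivity in stochastic convex optimization*, COLT, 2024.

[7] A. Chakraborty, A. Rodomanov, S. U. Stich and A. Nedić, *Universal extra-gradient method for stochastic variational inequalities*, arXiv:2611.29407, 2026.

[8] L. Chen and L. Luo, *Near-optimal algorithms for making the gradient small in stochastic minimax optimization*, J. Mach. Learn. Res., 25 (2024).

[9] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth, *The complexity of making the gradient small in stochastic convex optimization*, COLT, 2019.

[10] Y. Ji, G. Lan and J. Zhu, *Computation of strong solutions to stochastic variational inequalities*, arXiv:2609.04188, 2026.

[11] A. Juditsky and Y. Nesterov, *Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization*, Stochastic Systems, 4 (2014).

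[12] O. Kallenberg and R. Sztencel, *Some dimension-free features of vector-valued martingales*, Probab. Theory Related Fields, 88 (1991).

[13] A. Khaled and C. Jin, *Tuning-free stochastic optimization*, ICML, 2024.

[14] G. Kotsalis, G. Lan and T. Li, *Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation*, arXiv:2011.02987, 2020.

[15] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, *Robust stochastic approximation approach to stochastic programming*, SIAM J. Optim., 19 (2009).

[16] A. Nemirovski, S. Onn and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res., 35 (2010).

[17] B. T. Polyak and A. B. Juditsky, *Acceleration of stochastic approximation by averaging*, SIAM J. Control Optim., 30 (1992).

[18] A. Rodomanov, A. Kavis, Y. Wu, K. Antonakopoulos and V. Cevher, *Universal gradient methods for stochastic convex optimization*, ICML, 2024.

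[19] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., 38 (2000).

[20] T. Yoon and N. Loizou, *Dual-anchor acceleration is near-optimal for stochastic monotone root-finding*, arXiv:2609.36033, 2026.

[21] Y. Zhu, S. Chatterjee, J. Duchi and J. Lafferty, *Local minimax complexity of stochastic convex optimization*, NeurIPS, 2016.
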